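# Multi-Window Sequence Replay: Batch TD in Polylogarithmically Many Regressions for Closed Linear Classes on Well-Covered Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized Sequence Experience Replay (PSER) passes TD errors backward along stored episodes, and its speedup was analysed on one deterministic chain. We show that backward decay gives an exponential gain in the horizon $H=1/(1-\gamma)$ for policy evaluation in general stochastic environments. Our algorithm alternates decay with least-squares regression while the decay window repeatedly doubles and then repeatedly halves.

We assume that the memory holds independent episodes of a fixed Markov policy, that the value class is linear and closed under the transition kernel, and that the number of episodes exceeds a coverage constant by a polylogarithmic factor. For a lookup table, closure is automatic, and it suffices that each state appear in polylogarithmically many episodes in expectation. With high probability, $O(\log H\,\log(H/\varepsilon))$ regressions then reduce the distance to the batch TD(0) solution by a factor $\varepsilon$. Methods that move information one transition per regression need $\Omega(H)$. No reversibility or mixing assumption is used. Greedy control is not covered.

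## 1 Introduction

Much of the work in replay-based learning consists of moving value information through data that has already been collected. The learner freezes a target, fits it, and repeats. Each fit carries a reward one transition further back, so about $H$ fits are needed. Changing how often individual transitions are sampled does not remove this delay.

Brittain et al. (2019) proposed using the order of the memory. Their method, PSER, decays the priority of a transition into its predecessors and retains part of each old priority. They analysed it on the Blind Cliffwalk and left open how the decay window should be adapted. In that environment every state has a single history. The larger question is whether backward decay still helps when episodes branch and cross at random.

Crossing creates a real difficulty. One backward pass computes Monte Carlo returns, but each return uses only its own episode. The batch TD(0) solution, also called LSTD, combines all episodes wherever they meet and can be far more accurate (Cheikhi & Russo, 2023). It averages over paths that switch episodes up to $H$ times, while each regression permits only one switch.

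We show that polylogarithmically many regressions nevertheless suffice. The result holds for independent Markov episodes and a closed linear value class, under a coverage condition. For tables, that condition is within polylogarithmic factors of the number of episodes needed to see every state once. Our algorithm, Multi-Window Sequence Replay (MWSR), uses an additive decay with retention, as in PSER, and runs through all windows $2,4,8,\dots$ and back. Unlike PSER, it treats priorities as signed regression targets rather than sampling probabilities.

## 2 Related Work

### 2.1 TD learning and its extensions

Fitted one-step evaluation converges to the LSTD solution (Bradtke & Barto, 1996) in $O(H\log(1/\varepsilon))$ rounds. This order is optimal for methods whose iterates stay in the span of past Bellman residuals (Goyal & Grand-Clément, 2023; Li et al., 2023). On a balanced data set of $N$ transitions, TD-SVRG uses $O((N+1/\lambda_A)\log(1/\varepsilon))$ updates (Mustafin et al., 2024). Here $\lambda_A$ is the least eigenvalue of the symmetrized TD matrix, and $1/\lambda_A$ can grow linearly with $H$.

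Multi-step returns contract faster but change the empirical fixed point. Their interpretation as resolvents is due to Bertsekas (2018). Other accelerations use an approximate model (Rakhsha et al., 2022), a hierarchy of state aggregations (Ziv & Shimkin, 2005), or several discount factors (Romoff et al., 2019).

Two lines of work are closest to ours.

- **Sequential Monte Carlo** corrects an estimate by summing its residuals along newly simulated trajectories (Halton, 1962; Munos, 2006). We use the same defect-correction principle on one fixed memory.
- **Laplacian solvers** based on repeated squaring supply the shape of our cycle (Peng & Spielman, 2014), which also resembles the multilevel preconditioner of Bramble et al. (1990). Cohen et al. (2018) solve directed Laplacian systems in nearly linear time. We borrow from them, and from Ahmadinejad et al. (2020), the idea of a norm that sums symmetric forms over scales.

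Laplacian solvers already give nearly linear running time for tables, by sparsifying the explicit transition graph. We prove that the stored episodes themselves supply every level of the hierarchy. Our method therefore needs only regression, and it applies to features for which there is no graph.

### 2.2 Experience replay

PSER extends prioritized experience replay (Schaul et al., 2016). Backward order is also used by Lee et al. (2019) and Agarwal et al. (2022), and Hong et al. (2022) order updates using an explicit state graph. The multiscale replay of Nakul et al. (2026) varies the spacing between samples to reduce their correlation. Its bounds remain polynomial in $H$.

## 3 Multi-Window Sequence Replay

Fix $\gamma\in[1/2,1)$. The memory holds $M$ independent, identically distributed episodes $s_0,\dots,s_{T-1}$ of a Markov chain, with $s_T$ terminal and $\mathbb E T<\infty$. It contains $N$ transitions in total. A state may stand for a state-action pair.

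Let $\mathcal F$ be a $d$-dimensional linear space of bounded functions of the state, with $v(s_T)=0$. The TD errors of $v$ are
$$\delta_t(v)=r_t+\gamma v(s_{t+1})-v(s_t).$$
Given one number per stored transition, $\mathrm{Fit}$ returns the least-squares fit in $\mathcal F$. The **batch TD solution** $\hat v$ is defined by $\mathrm{Fit}(\delta(\hat v))=0$. We write $\|v\|_M^2=\frac1M\sum v(s_t)^2$, summing over the whole memory. A **round** is one regression and $O(N)$ scalar operations.

### 3.1 A motivating example

Consider a corridor of $n$ layers, with $\gamma=1-1/n$. Each of the first $n-1$ layers has $w$ lanes, and the agent occupies an independent uniform lane in each. The last layer is a single state, which pays a noisy reward.

In the first layer, $\hat v$ equals $\gamma^{n-1}$ times the average of all $M$ rewards. A Monte Carlo estimate averages only about $M/w$ of them. One-step replay uses all of them, but needs $n$ rounds to reach the first layer. The following theorem obtains the TD solution in polylogarithmically many rounds, on this chain and on every other finite chain.

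**Theorem 1.** *Let the chain have $d$ states, each visited by an episode with probability at least $h>0$, and let $\mathcal F$ be the class of all tables. There is a universal constant $c$ with the following property. If $\alpha\in(0,1)$ and*
$$M\ge \frac ch\,\log^{14}\frac{4dH}{h\alpha},$$
*then with probability at least $1-\alpha$, simultaneously for all stored rewards, all $v_0$ and all $k$, the output of $k$ cycles of MWSR satisfies*
$$\|v_k-\hat v\|_M\le 7\sqrt H\,2^{-k}\,\|v_0-\hat v\|_M. \tag{1}$$
*Each cycle has $O(\log H)$ rounds.*

In the corridor, $h=1/w$. Thus $w$ times a polylogarithmic number of episodes suffice. All proofs are in the Appendix.

### 3.2 Multi-window sequence decay

Set $J=\lceil\log_2(32H^{3/2})\rceil$. For $0\le j\le J$, the window is $W_j=2^j$ and the decay coefficient is $\rho_j=\gamma(1-1/W_j)$.

For a priority function $p\in\mathcal F$, the operation $\mathrm{Decay}_j(p)$ runs backward through each episode. It sets $y_{T-1}=0$ and
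$$y_t=\frac{\gamma}{W_j}\,p(s_{t+1})+\rho_j\,y_{t+1}.$$
It then returns the fit to the targets $\frac12(p(s_t)+y_t)$. Half of the old priority is retained, and the other half is replaced by decayed priority from later transitions.

> **One cycle of MWSR ($2J$ rounds).**
> 1. Set $p_0=\mathrm{Fit}(\delta(v))$.
> 2. For $j=1,\dots,J-1$, set $p_j=\mathrm{Decay}_j(p_{j-1})$.
> 3. Set $q_J=0$. For $j=J,\dots,1$, set $q_{j-1}=\mathrm{Decay}_j(q_j+W_{j-1}p_{j-1})$.
> 4. Replace $v$ by $v+q_0$.

At $v=\hat v$ all priorities vanish, so the decay does not move the fixed point. The schedule depends only on $\gamma$.

To describe the passes algebraically, pad sequences with zeros so that they lie in $\ell^2(\mathbb Z)$, and let $(Sx)_t=x_{t+1}$. Define
$$L=I-\gamma S,\qquad K_j=(I+(W_j-1)L)^{-1}=\frac1{W_j}\sum_{l\ge0}\rho_j^lS^l,$$
$$R_j=\gamma SK_j,\qquad B_j=I-R_j,\qquad A_j=\tfrac12(I+R_j).$$
Then $\mathrm{Decay}_j$ applies the filter $A_j$ and fits. The filters $K_j$, $R_j$ and $A_j$ have norm at most one, $K_0=I$, and $\|K_J\|\le H/W_J$. Direct substitution gives
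$$B_j=W_jLK_j,\qquad A_j=K_{j-1}^{-1}K_j,\qquad K_{j-1}-K_j=W_{j-1}K_jK_{j-1}L.$$
Consequently
$$K_j=A_1\cdots A_j,\qquad I-K_J=\sum_{j=1}^JW_{j-1}K_jK_{j-1}L. \tag{2}$$
A cycle applies this approximate inverse of $L$, with a regression inserted after every factor $A_j$.

### 3.3 Function approximation

We also allow a fixed set $Z$ of **cut states**, empty by default. An episode is split into pieces immediately before each visit to $Z$. Neither bootstrapping nor decay crosses a split. Let
$$(Pv)(s)=\mathbb E_s\big[v(s_1)\mathbf 1\{s_1\notin Z\}\big],$$
where $\mathbb E_s$ refers to an episode started at $s$.

Write $x^v$ for the padded sequence $(v(s_t))_t$ of an episode. If there are cuts, $x^v$ has one padded sequence per piece. Filters then act on each piece separately, and squared norms add. The **energy** of $x$ is
$$\mathcal E(x)=\sum_{j=0}^J\frac{\|B_jx\|_2^2}{W_j}.$$
It sums the squared $\lambda$-return errors of $x$ over all windows, with zero rewards.

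We make two assumptions.

- **Closure.** $Pv\in\mathcal F$ for every $v\in\mathcal F$.
- **Coverage with constant $C\ge1$.** For every state $s$ and every $v\in\mathcal F$,
$$\mathbb E_s\|x^v\|_2^2\le C\,\mathbb E\|x^v\|_2^2,\qquad \mathbb E_s\,\mathcal E(x^v)\le C\,\mathbb E\,\mathcal E(x^v).$$

Closure is the usual Bellman completeness, without any condition on the rewards. Coverage compares an episode restarted at $s$ with an ordinary episode.

**Theorem 2.** *Assume closure and coverage. There is a universal constant $c$ with the following property. If $\alpha\in(0,1)$ and*
$$M\ge c\,C\log^{12}\frac{4dHC}{\alpha},$$
*then with probability at least $1-\alpha$ the solution $\hat v$ is unique, and (1) holds simultaneously for all stored rewards, all $v_0\in\mathcal F$ and all $k$.*

The constant $C$ is only logarithmic in the horizon for soft state aggregation with approximate anchor states (compare Duan et al., 2019). The state space may be continuous.

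**Proposition 3.** *Suppose the next-state law at $s$ is $\sum_{z=1}^d\phi_z(s)\mu_z$, where $\phi(s)$ is a probability vector and each $\mu_z$ is a probability measure. Suppose also that for each $z$, an episode visits $\{\phi_z\ge3/4\}$ with probability at least $h>0$. Then the span of the $\phi_z$ is closed, and it satisfies coverage with $C=O(J^2/h)$.*

Theorem 1 is the case in which the $\phi_z$ are state indicators.

## 4 Proof Methods

With infinitely many episodes, closure makes the inserted regressions harmless, and (2) holds exactly. A small memory creates three difficulties.

**The choice of norm.** The usual Dirichlet norm sees only the symmetric part of $L$, which can be much smaller than $L$ on a directed chain. The energy controls both parts. It behaves like a Sobolev norm with half a derivative in time, so it also controls individual values up to a logarithm.

**Dependence within episodes.** A single episode contributes a matrix of high rank, and bounding its norm by its trace would lose a factor of the episode length. A matrix version of Khasminskii's lemma loses only logarithms. Because the resulting bounds are in operator norm, the same memory can be reused indefinitely.

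**Noise from long windows.** A long window produces errors that vary rapidly along episodes. The shorter windows that follow remove this variation. We show that the errors of the $J$ levels add rather than multiply.

## 5 Analysis

### 5.1 Baselines

Consider methods that fit tables and whose output vanishes wherever all their fitted tables vanish. Call a transition **silent** in a round if its reward is zero and all earlier tables vanish at both of its endpoints.

A method is **transition-local** if its targets are zero on silent transitions. This includes one-step replay from a zero table with targets frozen in each round, under any priorities, step sizes or momentum. A method is **episode-local** if its targets are zero on episodes that consist entirely of silent transitions. MWSR started from zero is episode-local.

### 5.2 Comparison with baselines

In the corridor, induction shows that a transition-local method fits a table supported on the last $k$ layers in round $k$. Its output on the first layer is therefore zero for $H-1$ rounds. There $|\hat v|=\gamma^{n-1}\|\hat v\|_\infty\ge\|\hat v\|_\infty/e$. This is the standard chain argument.

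| Method | Limit | Rounds under the assumptions of Theorem 1 |
|---|---|---|
| Monte Carlo regression | generally not $\hat v$ | $1$ |
| Fitted one-step evaluation | $\hat v$ | $O(H\log(1/\varepsilon))$ |
| Any convergent transition-local method | $\hat v$ | $\Omega(H)$ in the worst case |
| MWSR | $\hat v$ | $O(\log H\,\log(H/\varepsilon))$ |

### 5.3 Ablation study

Closure cannot be dropped, however large the memory is.

**Proposition 4.** *For every $H\ge8$ there are a finite chain and a state-aggregation class, with finite coverage constant, for which the following holds with probability tending to one as $M\to\infty$. Every episode-local method using fewer than $\lfloor\sqrt{H/8}\rfloor$ rounds has sup-norm error greater than $\frac12\|\hat v\|_\infty$.*

The requirement that the evaluated policy generated the data can be dropped at a price. Let the states be state-action pairs, and let $\pi$ be a deterministic policy chosen independently of the memory. Let $\hat Q^\pi$ be its value in the empirical MDP.

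A step in that MDP draws a stored transition. Call the step a **deviation** if the next stored action differs from the action of $\pi$. Let $D\le H$ be one plus the expected discounted number of deviations, maximized over starting pairs.

**Corollary 5.** *Suppose the state-action chain satisfies the assumptions of Theorem 1, rewards lie in $[0,1]$, and $\varepsilon\in(0,1)$. With probability at least $1-\alpha$, repeated calls to MWSR compute $\hat Q^\pi$ to sup-norm error $\varepsilon$ in $O(D\log H\,\log^2(NH/\varepsilon))$ rounds.*

### 5.4 Learning speed

The regressions need not be exact.

**Corollary 6.** *Suppose the features have norm at most one and their empirical second-moment matrix is at least $\omega I$. On the event of Theorem 2, $\hat v$ can be computed to accuracy $\varepsilon$, with high probability, in $\widetilde O(N+1/\omega)$ feature operations of cost $O(d)$ each. The notation hides logarithms, including all dependence on $H$, on $1/\varepsilon$ and on the reward scale.*

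In the corridor, the constant table shows that $\lambda_A\le2/(dH)$. At the memory size of Theorem 1, the TD-SVRG bound is therefore at least of order $dH$, while Corollary 6 gives $\widetilde O(d)$.

## 6 Discussion

For policy evaluation under closure and coverage, the results give one answer to the question of how to choose the decay window. A fixed schedule of all dyadic windows works without knowledge of the delay between action and reward.

We have not optimized the constants or logarithmic powers, which are large, and we report no experiments. The theorems concern MWSR and make no claim about PSER's sampling rule or about nonlinear networks. They also do not cover Q-learning, where the target policy depends on the memory. It remains open whether coverage can be removed for tables.

## 7 Conclusion

For independent Markov episodes and a closed, well-covered linear class, backward decay reduces the number of regressions needed for batch TD from linear to polylogarithmic in the horizon. It does so without changing the solution or building a model. The benefit of sequence replay thus extends from a single chain to environments in which episodes branch and cross at random.

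# Appendix

## A Proof of Theorem 2

Write $(x,y)$ for the $\ell^2$ inner product. On $\mathcal F$, define
$$\langle u,v\rangle=\mathbb E(x^u,x^v),\qquad \|v\|^2=\langle v,v\rangle,\qquad |v|_*^2=\mathbb E\,\mathcal E(x^v).$$
Coverage gives $v(s)^2\le C\|v\|^2$, so $\|\cdot\|$ is a norm. Let $\langle u,v\rangle_M$ be the average of $(x^u,x^v)$ over the stored episodes. Let $x_{\ge\sigma}$ denote $x$ with all entries before time $\sigma$ set to zero.

### A.1 The energy

**Lemma 1.**

(a) *$|(x,Ly)|\le5\sqrt{\mathcal E(x)\mathcal E(y)}$, and $\|x\|_2^2/(5H)\le\mathcal E(x)\le8\|x\|_2^2$.*

(b) *$\|x\|_\infty^2\le5J\,\mathcal E(x)$.*

(c) *There are positive semidefinite quadratic forms $X_t$ on $\mathcal F$, with $X_t$ determined by $s_0,\dots,s_t$, such that $\sum_{t\ge0}X_t(v)=\mathcal E(x^v)$ and $X_0(v)\ge v(s_0)^2$. For every $\sigma\ge0$,*
$$\Big|\Big(\sum_{t\ge\sigma}X_t(v)\Big)^{1/2}-\mathcal E(x^v_{\ge\sigma})^{1/2}\Big|\le\sqrt{J+1}\,\|x^v\|_\infty .$$

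**Proof.** (a) The Fourier symbol of $L$ is $\ell=1-\gamma e^{i\xi}$, and $1/H\le|\ell|\le2$. The symbol of $\mathcal E$ is
$$f=\sum_{j=0}^J\frac{W_j|\ell|^2}{|1+(W_j-1)\ell|^2}.$$
Choose $j\le J$ with $y=W_j|\ell|\in[1,2]$. Then $f\ge|\ell|\,y/(1+y)^2\ge|\ell|/5$. Parseval's identity and Cauchy–Schwarz give the first two inequalities. The third follows from $\|B_j\|\le2$.

(b) The Taylor coefficients $a_n$ of $(1-z)^{-1/2}$ satisfy $a_n^2\le1/n$ for $n\ge1$. Hence
$$\frac1{2\pi}\int_0^{2\pi}\frac{d\xi}{|\ell|}=\sum_{n\ge0}a_n^2\gamma^{2n}\le1+\ln H\le J.$$
Fourier inversion and Cauchy–Schwarz give $x_t^2\le\mathcal E(x)\cdot\frac1{2\pi}\int d\xi/f\le5J\,\mathcal E(x)$.

(c) Convolutions are normal, so $\|B_jx\|_2=\|B_j^*x\|_2$. The entry $(B_j^*x)_t$ depends only on times up to $t$.

Let $X_t(v)$ be $\sum_j(B_j^*x^v)_t^2/W_j$, computed in the piece containing $t$ if there is one. If a piece ended at time $t-1$, add to $X_t(v)$ the same quantity for that piece, summed over all times from $t$ onward. These forms are determined by $s_0,\dots,s_t$ and sum to the energy. The term $j=0$ gives $X_0(v)\ge v(s_0)^2$.

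We can now write
$$\sum_{t\ge\sigma}X_t(v)=\sum_j\frac{\|B_j^*x^v_{\ge\sigma}-y_j\|_2^2}{W_j}.$$
Here $y_j$ is the output of $R_j^*$, at times $t\ge\sigma$, on the part before $\sigma$ of the piece containing $\sigma-1$. It is zero if there is no such piece. Summing the geometric weights of $R_j^*$ gives
$$|y_{j,t}|\le(1-1/W_j)^{t-\sigma}\|x^v\|_\infty,$$
so $\|y_j\|_2^2\le W_j\|x^v\|_\infty^2$. The triangle inequality finishes the proof. ∎

For a filter $g$, define operators $\bar g$ and $\hat g$ on $\mathcal F$ by
$$\langle u,\bar gv\rangle=\mathbb E(x^u,gx^v),\qquad \langle u,\hat gv\rangle_M=\frac1M\sum_{\text{episodes}}(x^u,gx^v).$$
The second is well defined once $\|\cdot\|_M$ is a norm, and then $\hat A_j=\mathrm{Decay}_j$.

Replacing $g$ by $g^*$ gives the adjoint $\bar g^\dagger$ of $\bar g$ for $\langle\cdot,\cdot\rangle$, and the adjoint of $\hat g$ for $\langle\cdot,\cdot\rangle_M$. By Cauchy–Schwarz, $\|\bar gv\|^2\le\mathbb E\|gx^v\|_2^2$. In particular,
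$$\|\bar B_jv\|,\ \|\bar B_j^\dagger v\|\le\min\{2\|v\|,\sqrt{W_j}\,|v|_*\}. \tag{3}$$

Put $\Lambda=2\sqrt{J+1}$.

**Lemma 2.** *The map $g\mapsto\bar g$ is multiplicative on absolutely summable power series in $S$. Moreover, for $0\le j\le J$,*
$$|\bar K_jw|_*,\ |\bar K_j^\dagger w|_*\le\Lambda W_j^{-1/2}\|w\|.$$

**Proof.** The Markov property gives $\mathbb E(x^u,S^lx^v)=\langle u,P^lv\rangle$, and $P^lv\in\mathcal F$ by closure. Thus $\bar g=g(P)$ on $\mathcal F$, which proves multiplicativity.

Since $\|R_i\|\le1$, we have $\|B_ix\|_2^2\le2(x,B_ix)$. Using $B_i=W_iK_iL$ and the fact that $\bar K_i$ and $\bar L$ commute,
$$|v|_*^2\le2\sum_{i=0}^J\langle v,\bar K_i\bar Lv\rangle\le2(J+1)\,\|v\|\min\{\|\bar Lv\|,\|\bar L^\dagger v\|\}.$$
Take $v=\bar K_jw$ or $v=\bar K_j^\dagger w$. Then $\|v\|\le\|w\|$. The minimum is at most $2\|w\|/W_j$, because $\bar L\bar K_j=\bar B_j/W_j$. ∎

### A.2 The contribution of one episode

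The next lemma is a matrix form of Khasminskii's lemma. Its proof uses the projections of Cuculescu (1971), combined over levels as in the theory of noncommutative maximal inequalities (see Dirksen, 2015).

**Lemma 3.** *Let $X_0,X_1,\dots$ be positive semidefinite $d\times d$ matrices adapted to a filtration $(\mathcal G_t)$. Suppose that $\mathbb E[\sum_{t\ge\sigma}X_t\mid\mathcal G_\sigma]\preceq aI$ for all $\sigma$. Put $m=\lceil\log_2d\rceil$ and $a'=a(m+1)(4m+1)$. Then for all integers $k\ge1$,*
$$\Pr\Big(\Big\|\sum_tX_t\Big\|>3a'k\Big)\le2^{-k}.$$

**Proof.** We first show that $\mathbb E\|\sum_tX_t\|\le a'$. By monotone convergence we may restrict to $t\le n$. Let $y$ be a unit top eigenvector of the sum, and set $Y_t=\mathbb E[yy^\top\mid\mathcal G_t]$. Then
$$\mathbb E\Big\|\sum_tX_t\Big\|=\sum_t\mathbb E\operatorname{tr}(X_tY_t).$$

Fix a level $\theta>0$ and put $q_{-1}=I$. Compress $Y_t$ to the range of $q_{t-1}$, and let $q_t$ project onto the eigenspaces of this compression with eigenvalue at most $\theta$. The $q_t$ are adapted and decreasing. They satisfy
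$$q_tY_tq_t\preceq\theta q_t,\qquad \theta\operatorname{tr}(q_{t-1}-q_t)\le\operatorname{tr}((q_{t-1}-q_t)Y_t).$$
Taking expectations and summing over $t$ gives
$$\theta\,\mathbb E\operatorname{tr}(I-q_n)\le\mathbb E\,y^\top(I-q_n)y\le1.$$

Let $e_t^i$ project onto the intersection of the ranges of $q_t$ for the levels $2^{-1},\dots,2^{-i}$, with $e_t^0=I$. Then
$$e_t^iY_te_t^i\preceq2^{-i}e_t^i,\qquad \mathbb E\operatorname{tr}(I-e_n^i)\le2^{i+1}.$$
The projections $\Pi_i=e_t^i-e_t^{i+1}$ for $i<m$, together with $\Pi_m=e_t^m$, sum to $I$. Cauchy–Schwarz therefore gives
$$Y_t\preceq(m+1)\sum_{i=0}^m\Pi_iY_t\Pi_i\preceq \Psi_t:=(m+1)\Big[2^{-m}I+\sum_{i<m}2^{-i}(I-e_t^{i+1})\Big].$$
The process $\Psi_t$ is adapted and increasing, and $\mathbb E\operatorname{tr}\Psi_n\le(m+1)(4m+1)$. With $\Psi_{-1}=0$,
$$\sum_t\mathbb E\operatorname{tr}(X_t\Psi_t)=\sum_\sigma\mathbb E\operatorname{tr}\Big((\Psi_\sigma-\Psi_{\sigma-1})\sum_{t\ge\sigma}X_t\Big)\le a\,\mathbb E\operatorname{tr}\Psi_n\le a'.$$
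This proves the expectation bound.

For the tail, split time into blocks, ending a block when the norm of its sum first exceeds $2a'$. Since $X_t\preceq aI$, every block has norm at most $3a'$. The expectation bound also applies conditionally on the time at which the previous block ended. By Markov's inequality, each new block is completed with conditional probability at most $1/2$. A total norm above $3a'k$ requires $k$ completed blocks. ∎

### A.3 Concentration

Set $\eta=1/(864J^2\Lambda^3)$.

**Lemma 4.** *Under the hypotheses of Theorem 2, the following hold with probability at least $1-\alpha$, for all $u,v\in\mathcal F$, all $1\le j\le J$ and $g\in\{B_j,B_j^*\}$:*
$$|\langle u,v\rangle_M-\langle u,v\rangle|\le\eta\|u\|\|v\|, \tag{4}$$
$$|\langle u,\hat gv\rangle_M-\langle u,\bar gv\rangle|\le\eta\|u\|\min\{2\|v\|,\sqrt{W_j}\,|v|_*\}, \tag{5}$$
$$|\langle u,\hat Lv\rangle_M-\langle u,\bar Lv\rangle|\le5\eta\,|u|_*|v|_*. \tag{6}$$

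**Proof.** An episode defines two quadratic forms, $v\mapsto\|x^v\|_2^2$ and $v\mapsto\mathcal E(x^v)$. Write each as a matrix in a basis where its expectation is $I$. Let $\Gamma$ be the larger of the two operator norms.

For the first form, Lemma 3 applies with increments $v(s_t)^2$ and $a=C$. For the second, use the increments of Lemma 1(c). They give $v(s)^2\le\mathbb E_s\mathcal E(x^v)\le C|v|_*^2$ for every $s$. The Markov property then yields
$$\mathbb E\Big[\sum_{t\ge\sigma}X_t(v)\,\Big|\,s_0,\dots,s_\sigma\Big]\le2C|v|_*^2+2(J+1)C|v|_*^2.$$
Hence $\Pr(\Gamma>3a'k)\le2^{1-k}$, with $a'=O(CJ\log^2(2d))$.

The claims concern at most $6J$ bilinear forms per episode, counting the two bounds in (5) separately. After division by $1$, $2$, $\sqrt{W_j}$ or $5$, each form $\beta$ satisfies
$$\beta(u,v)^2\le G(u)\,G'(v),$$
where $G$ and $G'$ are among the two quadratic forms above. This follows from $\|B_j\|\le2$, the definition of $\mathcal E$, and Lemma 1(a). In the corresponding bases, the matrix $Y$ of $\beta$ satisfies
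$$\|Y\|\le\Gamma,\qquad YY^\top\preceq\Gamma G,\qquad Y^\top Y\preceq\Gamma G'.$$

Put $k_0=\lceil\log_2(4M/\alpha)\rceil$, $b=3a'k_0$ and $\tilde Y=Y\mathbf 1\{\Gamma\le b\}$. With probability at least $1-\alpha/2$, no stored episode is truncated. Also
$$\|\mathbb E(Y-\tilde Y)\|\le\sum_{k\ge k_0}3a'(k+1)2^{1-k}\le12b\,2^{-k_0}\le\frac{3b}M.$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It states that independent centered $d\times d$ matrices $Y_i$ of norm at most $R$, with $\|\sum\mathbb EY_iY_i^\top\|\le\nu$ and $\|\sum\mathbb EY_i^\top Y_i\|\le\nu$, satisfy
$$\Pr\Big(\Big\|\sum_i Y_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\nu+2Rt/3}\Big).$$
Apply it to the $M$ copies of $\tilde Y-\mathbb E\tilde Y$, with $R=2b$, $\nu=Mb$ and $t=M\eta/2$. The failure probability for one form is at most $2d\exp(-M\eta^2/(11b))$.

If $M\ge11b\,\eta^{-2}\log(24dJ/\alpha)$, these probabilities sum to at most $\alpha/2$, and the truncation bias is at most $\eta/2$. Put $\iota=\log(4dHC/\alpha)$. Since $\eta^{-2}=O(J^7)$ and $J=O(\iota)$, it suffices that $M/\log(4M/\alpha)\ge c'C\iota^{11}$ for a universal $c'$. This follows from $M\ge cC\iota^{12}$ when $c$ is large enough. ∎

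### A.4 Contraction of one cycle

Assume (4)–(6). By (4), $\|\cdot\|_M$ is a norm. Since $\langle v,\hat Lv\rangle_M\ge(1-\gamma)\|v\|_M^2$, the solution $\hat v$ exists and is unique.

We use the following consequence of (4), for $a,b\in\mathcal F$:
$$\text{if }\ |\langle u,a\rangle_M-\langle u,b\rangle|\le\theta\|u\|\ \text{ for all }u,\quad\text{then }\ \|a-b\|\le2(\theta+\eta\|b\|). \tag{7}$$
To see this, take $u=a-b$. Then $\frac12\|u\|^2\le\|u\|_M^2\le(\theta+\eta\|b\|)\|u\|$.

Since $A_j=I-B_j/2$, equations (3), (5) and (7) give
$$\|(\hat A_j-\bar A_j)v\|\le\min\{4\eta\|v\|,\ 2\eta\sqrt{W_j}\,|v|_*\}. \tag{8}$$
The same bound holds for the filter $A_j^*$.

**Step 1: shrinking windows.** Let $U_j=\hat A_1\cdots\hat A_j$, with $U_0=I$. Put $\kappa=12J\Lambda^2\eta=1/(72J\Lambda)$. We claim that
$$|(U_j-\bar K_j)w|_*\le\kappa W_j^{-1/2}\|w\|,\qquad |U_jw|_*\le2\Lambda W_j^{-1/2}\|w\|. \tag{9}$$
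By Lemma 2, the first bound implies the second. We prove the first by induction on $j$. It is trivial for $j=0$.

For $j\ge1$, telescoping gives
$$U_j-\bar K_j=\sum_{i=1}^jU_{i-1}(\hat A_i-\bar A_i)\bar K_i^{-1}\bar K_j.$$
From the definition of the $K_i$,
$$\bar K_i^{-1}\bar K_j=\theta I+(1-\theta)\bar K_j,\qquad \theta=\frac{W_i-1}{W_j-1}\le\frac{W_i}{W_j}.$$
Apply the first bound in (8) to $\theta w$, and the second to $(1-\theta)\bar K_jw$. By Lemma 2 and $\Lambda\ge2$,
$$\|(\hat A_i-\bar A_i)\bar K_i^{-1}\bar K_jw\|\le\Big(4\eta\frac{W_i}{W_j}+2\eta\Lambda\sqrt{\frac{W_i}{W_j}}\Big)\|w\|\le4\eta\Lambda\sqrt{\frac{W_i}{W_j}}\,\|w\|.$$
The induction hypothesis for $U_{i-1}$ bounds the $|\cdot|_*$ norm of the $i$-th term by $8\sqrt2\,\eta\Lambda^2W_j^{-1/2}\|w\|$. Summing at most $J$ terms proves (9).

**Step 2: growing windows.** Let $V_j=\hat A_j\cdots\hat A_1$, with $V_0=I$. Its adjoint for $\langle\cdot,\cdot\rangle_M$ is $U_j'=\widehat{A_1^*}\cdots\widehat{A_j^*}$. Lemma 2, (8) and the identities of Step 1 all hold for the adjoint filters. Hence (9) holds with $U_j'$ and $\bar K_j^\dagger$ in place of $U_j$ and $\bar K_j$.

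For $u,e\in\mathcal F$, equation (6) and Lemma 1(a) now give
$$\begin{aligned}
|\langle u,V_j\hat Le\rangle_M-\langle u,\bar K_j\bar Le\rangle|
&=|\langle U_j'u,\hat Le\rangle_M-\langle\bar K_j^\dagger u,\bar Le\rangle|\\
&\le5\eta\,|U_j'u|_*|e|_*+5\,|(U_j'-\bar K_j^\dagger)u|_*|e|_*\\
&\le(10\eta\Lambda+5\kappa)\,W_j^{-1/2}\|u\|\,|e|_*.
\end{aligned}$$
By (3), $\|\bar K_j\bar Le\|=\|\bar B_je\|/W_j\le W_j^{-1/2}|e|_*$. Since $10\eta\Lambda+\eta\le\kappa$, (7) yields
$$\|V_j\hat Le-\bar K_j\bar Le\|\le12\kappa\,W_j^{-1/2}|e|_*. \tag{10}$$

**Step 3: the full cycle.** Let $e=v-\hat v$. Then $p_0=-\hat Le$, whatever the rewards are. Unrolling the cycle shows that the new error is
$$e^+=e-\sum_{j=1}^JW_{j-1}U_jV_{j-1}\hat Le.$$
By (2) and Lemma 2,
$$e^+=\bar K_Je-\sum_{j=1}^JW_{j-1}\Big[U_j\big(V_{j-1}\hat L-\bar K_{j-1}\bar L\big)e+(U_j-\bar K_j)\bar K_{j-1}\bar Le\Big].$$
By (9) and (10), each summand has $|\cdot|_*$ norm at most
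$$\frac{(24\Lambda+1)\kappa}{\sqrt2}\,|e|_*\le18\Lambda\kappa\,|e|_*.$$
The sum therefore contributes at most $|e|_*/4$. Lemma 1(a) and the choice of $J$ give
$$|\bar K_Je|_*\le\sqrt8\cdot\frac H{W_J}\cdot\sqrt{5H}\,|e|_*\le\frac14|e|_*.$$
Thus $|e^+|_*\le|e|_*/2$.

Iterate this bound, and convert norms using Lemma 1(a) and (4). The conversion costs a factor $\sqrt{40H(1+\eta)/(1-\eta)}\le7\sqrt H$, which proves (1). ∎

## B Proofs of Proposition 3 and Theorem 1

Closure holds because $Pv=\sum_z\phi_z\int_{Z^c}v\,d\mu_z$.

Let $G$ denote either $\|\cdot\|_2^2$ or $\mathcal E$. By Lemma 1(b) and (c), every episode satisfies
$$\|x^v\|_\infty^2\le5J\,G(x^v),\qquad G(x^v_{\ge\sigma})\le a\,G(x^v)\ \text{ for all }\sigma,$$
with $a=2+10J(J+1)$.

Write $v=\sum_z\theta_z\phi_z$, and choose $z$ maximizing $|\theta_z|$. Then $|v|\le|\theta_z|$ everywhere, and $|v|\ge|\theta_z|/2$ on $\{\phi_z\ge3/4\}$. Therefore
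$$\sup_sv(s)^2\le\frac4h\,\mathbb E\|x^v\|_\infty^2\le\frac{20J}h\,\mathbb E\,G(x^v).$$

Now fix any $z$, and let $\sigma$ be the first visit to $\{\phi_z\ge3/4\}$. At that time the next-state law dominates $\frac34\mu_z$. The strong Markov property gives
$$\tfrac34h\,\mathbb E_{\mu_z}G(x^v)\le\mathbb E\big[\mathbf 1\{\sigma<\infty\}\,G(x^v_{\ge\sigma+1})\big]\le a\,\mathbb E\,G(x^v).$$

Finally, separate the first entry of an episode started at $s$. By the triangle inequality and Lemma 1(a),
$$\mathbb E_sG(x^v)\le16\,v(s)^2+2\sum_z\phi_z(s)\,\mathbb E_{\mu_z}G(x^v)\le\frac{320J+3a}h\,\mathbb E\,G(x^v).$$
This proves Proposition 3, for any cut set.

For tables, take $\phi_z$ to be the indicator of state $z$ and $\mu_z$ its next-state law. Substituting $C=O(J^2/h)$ into Theorem 2 proves Theorem 1, again for any fixed cut set. ∎

## C Remaining Proofs

**Proof of Proposition 4.** Put $m=\lfloor\sqrt{H/8}\rfloor$ and $n=\lceil H\rceil$. The chain consists of $2m$ disjoint deterministic paths of $n$ states, and each episode follows one chosen uniformly.

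States carry labels in $\{0,\dots,m\}$. For each $1\le j\le m$, two paths alternate between labels $j-1$ and $j$, one starting from each label. The reward is one on leaving label $0$ and zero otherwise. Let $\mathcal F$ consist of all functions of the label. Its coverage constant is finite, because there are finitely many states and each is visited with positive probability.

As $M\to\infty$, the law of large numbers shows that $\hat v$ converges to the solution of
$$v(0)=1+g\,v(1),\qquad v(j)=\tfrac g2\big(v(j-1)+v(j+1)\big)\ \ (0<j<m),\qquad v(m)=g\,v(m-1),$$
where $g=\gamma(1-1/n)\ge1-2/H$. This solution is a positive multiple of $\cosh((m-j)\theta)$, where $\cosh\theta=1/g$.

Since $\theta^2/2\le1/g-1\le4/H$, we have $m\theta\le1$. Hence $v(m)/\|v\|_\infty\ge1/\cosh1>1/2$.

By induction, an episode-local method fits tables supported on the labels $0,\dots,k$ in round $k$. Before round $m$, its output at label $m$ is zero. ∎

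**Proof of Corollary 5.** Take $Z=\{(s,a):a\ne\pi(s)\}$, and work on the event of Theorem 1 for this cut set. Every pair then occurs in the memory.

Split the empirical kernel of $\pi$ as $P_0+P_1$, where $P_1$ contains the deviations. Let $\hat r$ be the empirical mean reward. Starting from $Q_0=0$, stage $i+1$ solves
$$(I-\gamma P_0)Q=\hat r+\gamma P_1Q_i$$
to sup-norm error $\xi=\varepsilon/(2D)$.

This is the batch TD equation with cuts, after adding $\gamma Q_i(s',\pi(s'))$ to the reward of each deviating transition into $s'$. Theorem 1 holds for all rewards at once, so it applies to every stage.

The stage error propagates through the nonnegative matrix $G=(I-\gamma P_0)^{-1}\gamma P_1$. The vector $G^i\mathbf 1$ is the expected discount at the $i$-th deviation. It is nonincreasing in $i$, and $\sum_{i\ge0}G^i\mathbf 1\le D$. Hence $\|G^{\lceil2D\rceil}\|_\infty\le1/2$, and
$$\|Q_i-\hat Q^\pi\|_\infty\le H\,2^{-\lfloor i/\lceil2D\rceil\rfloor}+D\xi.$$
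So $O(D\log(H/\varepsilon))$ stages suffice, and every stage solution has sup norm $O(H)$.

Converting (1) to the sup norm costs a factor $\sqrt N$. Each stage therefore needs $O(\log(NH/\varepsilon))$ cycles. ∎

**Proof of Corollary 6.** Each $\hat A_j$ is nonexpansive in $\|\cdot\|_M$. If every fit has error at most $\xi$, then every $p_j$ has error at most $J\xi$, and $q_0$ has error at most $2JW_J\xi$.

Exact cycles contract by $1/2$ in $|\cdot|_*$. The accumulated error in $\|\cdot\|_M$ is therefore $O(\sqrt H\,JW_J\xi)$, and $\xi=\varepsilon/\mathrm{poly}(H)$ suffices.

Each fit minimizes an $\omega$-strongly convex average of $N$ convex, $1$-smooth functions. For such a problem, SVRG reduces the expected objective gap by a factor $\theta$ in $O((N+1/\omega)\log(1/\theta))$ gradient evaluations (Johnson & Zhang, 2013). Markov's inequality and a union bound over the fits give high probability at logarithmic extra cost. Multiplying by the polylogarithmic number of rounds proves the claim. ∎
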